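# Surgeon Calendars and the Price of Allocating Operating-Room Capacity from Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning chooses a demand forecast for the quality of the operating-room (OR) allocation it induces. We ask how much value lies beyond the reach of every forecast, and show that the answer depends on when surgeons are available. We study a $T$-period model with constant room capacity and specialty-specific rewards and waiting penalties. The *price of forecasting* is the expected gain of the stochastic optimum divided by that of the best forecast-induced allocation. Gain is measured against serving nobody, and capacity that the forecast does not use is left unallocated.

If surgeon availability is constant over time, the price of a point forecast is at most 16. With one surgeon per specialty and arbitrary availability, its worst case lies between $\log_2(T+1)$ and $\lceil\log_2(T+1)\rceil$. With individual calendars and $J\le T$ weighted scenarios, its worst case lies between $\frac1{10}\sqrt{T/(J\ln T)}$ and $4\sqrt{\kappa\lceil T/J\rceil}$. The last upper bound assumes that specialties have distinct waiting penalties and that an available surgeon can fill a $1/\kappa$ share of a period. The lower bounds hold whatever the predictor, training loss, or sample size.

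# Chapter 1. Introduction

A hospital reserves OR time for specialties, but patients wait for particular surgeons. A reserved period is therefore most useful when many of the specialty's surgeons can work in it, because the time can then go to whichever waitlist turns out to be long. A deterministic planning model places no value on this flexibility. Once it is given a forecast, it treats the waitlists as known.

## 1.1 Setting and Research Problem

We work in the model of a recent thesis on decision-focused OR allocation [S]. A predictor outputs surgeon-level demand, a linear program converts it into specialty-level capacity, and realized demand is scheduled within that capacity. The thesis proves that decision-focused training converges to the best predictor in its class, under regularity conditions. Its comparisons with an optimal decision concern two specialties with the surgeon-availability constraint removed. Yet in its case study, tightening that constraint is the change that reverses the advantage of decision-focused training.

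This suggests a question that precedes training: *what does surgeon availability do to the best allocation that any forecast can induce?* We let the forecaster know the demand distribution and report any demand vector, however inaccurate.

## 1.2 Contributions

We identify three regimes for the worst-case price under constant room capacity.

| Surgeon availability | Forecast | Lower bound | Upper bound |
|---|---|---|---|
| Constant over time | point | $5/4$ for $T=2$ | $16$ |
| Arbitrary, one surgeon per specialty | point | $\log_2(T+1)$ | $\lceil\log_2(T+1)\rceil$ |
| Individual calendars, positive caps at least $1/\kappa$, distinct penalties | $J$ scenarios | $\frac1{10}\sqrt{T/(J\ln T)}$ | $4\sqrt{\kappa\lceil T/J\rceil}$ |

First, the upper bounds hold for every demand distribution and do not depend on the number of specialties or classes. The second row is exact whenever $T+1$ is a power of two.

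Second, the polynomial loss of a point forecast needs no extreme coefficients. It occurs with equal rewards, nearly equal waiting penalties, and total demand known exactly for each specialty.

Third, a few additional scenarios do not remove the loss. In the worst case, a constant fraction of the optimum requires order $T/\ln T$ scenarios.

# Chapter 2. Related Work

The question connects the expressiveness of forecasts in stochastic optimization with block allocation in surgical planning.

## 2.1 Data-driven optimization under uncertainty

Birge (1982) studies the loss from planning against the mean. Decision-focused methods choose a better input (Donti et al., 2017; Elmachtoub and Grigas, 2022), and Cameron et al. (2022) show that the improvement can be unbounded. We measure the loss that remains after the input has been optimized.

Three papers are closest to ours.

- Homem-de-Mello et al. (2024) show that one scenario can reproduce an optimal decision in a class of two-stage programs with fixed recourse and costs. Their scenario is free to set the entire right-hand side, whereas a demand forecast cannot alter surgeon availability.
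- Schutte et al. (2025) characterize when a single-scenario proxy is suboptimal, and obtain good empirical results with a few predicted scenarios.
- Er and Liu (2025) give necessary and sufficient conditions for an optimal point forecast to exist in newsvendor networks, together with counterexamples.

These results concern whether a gap exists. To our knowledge, its worst-case size in multi-period capacity allocation has not been determined, nor has its decay with the number of scenarios. Our lower bounds also apply to optimized or learned scenario sets (Bertsimas and Mundru, 2023; Islip et al., 2025). The ratio we study is analogous to the delegation gap of Kleinberg and Kleinberg (2018), with the linear program as the agent.

## 2.2 Surgical planning

Cardoen et al. (2010) survey the optimization of block schedules. We take the optimization model as given and study the allocations that its demand input can produce. The flexibility at stake is risk pooling (Eppen, 1979) across a specialty's surgeons. Wallace (2000) makes the general point that solutions to deterministic scenarios tend to omit flexibility.

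# Chapter 3. The Model

There are periods $t\in[T]$, specialties $s$, disjoint sets of surgeons $\mathcal K_s$, and classes $c\in[C]$. Class $c$ of specialty $s$ has reward $r_{s,c}\ge0$ and waiting penalty $\beta_{s,c}>0$. The coefficients may depend on the specialty, as in Chapters 5 and 7 of [S], and our lower bounds use this. Serving one unit in period $t$ is worth

$$\nu^t_{s,c}=r_{s,c}+(T-t+1)\beta_{s,c},$$

which is positive and strictly decreasing in $t$. We omit the class index for class 1.

## 3.1 Deterministic Setting

Except in Section 5.3, room capacity is normalized to 1 in every period. The allocations are
$$\mathcal Y=\Big\{Y\ge0:\ \sum_sY_s^t\le1\ \text{for all }t\Big\}.$$
Surgeon $k$ has cap $a_k^t\ge0$ in period $t$, and is *available* if $a_k^t>0$. The *load* of a schedule $X$ is $L_s^t(X)=\sum_{k\in\mathcal K_s}\sum_cX_{k,c}^t$. For demand $d$, the gain of $Y$ is

$$G(Y,d)=\max_{X\ge0}\Big\{\sum_{s,\,k\in\mathcal K_s,\,c,\,t}\nu_{s,c}^tX_{k,c}^t:\ \sum_cX_{k,c}^t\le a_k^t,\ \ L(X)\le Y,\ \ \sum_tX_{k,c}^t\le d_{k,c}\Big\}.$$

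In the notation of [S], $G(Y,d)=P(Y,d)-P(0,d)$. The two objectives have the same maximizers and the same additive regrets.

## 3.2 Stochastic Setting

Let $D\ge0$ be the random demand, conditional on the observed context. Write
$$\Phi(Y)=\mathbb E\,G(Y,D),\qquad \Phi^*=\max_{Y\in\mathcal Y}\Phi(Y),$$
and assume $\Phi^*>0$.

A *$J$-scenario forecast* consists of demand vectors $d^1,\dots,d^J\ge0$ and weights $p_1,\dots,p_J>0$. A point forecast has $J=1$. The hospital solves

$$\max_{Y\in\mathcal Y}\ \sum_jp_j\,G(Y,d^j).\tag{3.1}$$

Unused capacity requires a convention, since every allocation solves (3.1) when the forecast is zero. We call a maximizer $Y$ *induced* if it has optimal schedules $X^1,\dots,X^J$ with $Y_s^t=\max_jL_s^t(X^j)$ for all $s,t$. Every maximizer dominates an induced one.

**Definition 3.1 (Price of forecasting).** Let $\Phi_J$ be the supremum of $\Phi(Y)$ over allocations induced by $J$-scenario forecasts. The price of the instance is $\Phi^*/\Phi_J$.

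A forecast *guarantees* $v$ if every maximizer of (3.1) has $\Phi(Y)\ge v$. Our upper bounds on the price are guarantees, and our lower bounds cover every induced allocation. Neither depends on how ties between schedules are broken.

## 3.3 Motivating Example

Take $T=2$ and two specialties, each with one surgeon of cap 1. Let $r_1=r_2=0$, $\beta_1=2$ and $\beta_2=1$. Let $D_2=1$, and let $D_1$ equal 1 with probability $1/4$ and 0 otherwise. Giving period 1 to specialty 2 and period 2 to specialty 1 yields $5/2$.

An induced allocation cannot have both $Y_2^1>0$ and $Y_1^2>0$, because swapping the work would improve the forecast objective. If $Y_2^1=0$, each specialty contributes at most 1. If $Y_1^2=0$ and $Y_1^1=q$, the gain is at most $q+2(1-q)+q=2$. The price is therefore at least $5/4$.

# Chapter 4. Stationary Availability and Single-Surgeon Specialties

## 4.1 A constant price under stationary availability

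The case study of [S] uses caps that do not change over time. In that setting the loss stays bounded as the horizon grows.

**Theorem 4.1 (Stationary availability).** *If $a_k^t=a_k$ for every $k$ and $t$, some point forecast guarantees $\Phi^*/16$.*

The forecast is small enough to be completed in the first half of the horizon. It is placed on the surgeons with the smallest caps, so that their colleagues can also use the resulting allocation. We have not optimized the constant.

## 4.2 A logarithmic price with one calendar per specialty

We next keep the single aggregate surgeon of [S, Chapter 5], but allow any availability and any number of specialties and classes.

**Theorem 4.2 (One surgeon per specialty).** *Consider instances with $|\mathcal K_s|=1$ for every $s$.*

*(i) In every instance, some point forecast guarantees $\Phi^*/\lceil\log_2(T+1)\rceil$.*

*(ii) The supremum of $\Phi^*/\Phi_1$ over these instances is at least $\log_2(T+1)$.*

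For a seven-period horizon, the worst-case price is thus exactly 3. The upper bound rests on a fixed-point argument: one forecast can secure half the volume of any usable allocation without delaying any of that half. The lower bound uses nested deadlines and geometrically separated coefficients.

# Chapter 5. Individual Calendars and the Value of Additional Scenarios

When a specialty's surgeons have different calendars, moving its capacity earlier can be harmful. The earlier period may suit the forecast surgeon and none of the others.

## 5.1 A square-root guarantee

**Assumption 5.1 (Distinct urgencies).** The class-1 penalties $\beta_s$ are pairwise distinct.

**Assumption 5.2 (Minimum availability).** For some $\kappa\ge1$, every positive cap satisfies $a_k^t\ge1/\kappa$.

The first extends the strict urgency ordering of [S]. The second holds if there are $\kappa$ rooms and an available surgeon can fill one of them.

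**Theorem 5.1 (Upper bound).** *Let Assumptions 5.1 and 5.2 hold, and let $1\le J\le T$. Some $J$-scenario forecast guarantees*
$$\frac{\Phi^*}{4\sqrt{\kappa\lceil T/J\rceil}}.$$

The proof balances two constructions. One preserves the optimal allocation on a random set of periods, and works for surgeons who are rarely available. The other places specialties in urgency order at a random offset, and works for surgeons who are often available.

## 5.2 A nearly matching lower bound

**Theorem 5.2 (Lower bound).** *Let $T\ge3$ and $1\le J\le T$. There is an instance with $T$ specialties, one class, distinct penalties, and caps in $\{0,1\}$ such that*
$$\frac{\Phi^*}{\Phi_J}\ \ge\ \frac1{10}\sqrt{\frac{T}{J\ln T}}.$$
*For $J=1$, one may take all rewards equal to 1, any penalties $0<\beta_1<\dots<\beta_T\le1/T$, and total demand exactly 1 in every specialty.*

In the construction, each specialty has one period in which all its surgeons are available. Giving every specialty that period serves all demand. However, any large set of such assignments admits a cyclic exchange that is profitable under the forecast and destroys the pooling. For $J\ge2$, our proof uses geometrically separated coefficients and demand probabilities.

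On these instances, with an uninformative context, every predictor whose induced allocation is deployed has expected regret at least
$$\Big(1-10\sqrt{J\ln T/T}\Big)\Phi^*$$
against the stochastic optimum. In-class consistency [S, Theorem 4.1] does not prevent this, because the bound applies to every hypothesis class.

*Remark 5.1 (Unused capacity).* The hospital could distribute unused capacity in proportions that are the same in every period, for example evenly or entirely to one specialty. Theorem 5.2 then holds with 11 in place of 10.

## 5.3 Time-varying room capacity

The guarantees above depend on room capacity being constant.

**Proposition 5.1.** *Allow arbitrary room capacities $B^t>0$ and arbitrary caps. Under Assumption 5.1 and for $1\le J\le T$, the worst-case value of $\Phi^*/\Phi_J$ lies between $T/J$ and $\lceil T/J\rceil$.*

# Chapter 6. Conclusion

In the model of [S], the structure of surgeon availability determines whether the worst-case loss of the best point forecast is constant, logarithmic, or polynomial in the horizon. Improved training cannot recover this loss. Under Assumptions 5.1 and 5.2 with fixed $\kappa$, using $J$ scenarios reduces the worst-case price by about $\sqrt J$, up to a logarithmic factor.

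The results have several limitations. Theorems 5.1 and 5.2 differ by a factor of order $\sqrt{\kappa\ln T}$, and we do not know whether the dependence on $\kappa$ is necessary. The guarantees show that good forecasts exist, but do not show that they can be learned. The polynomial lower bound is informative only for long horizons, so it does not explain the reversal observed in the five-period case study of [S]. Finally, the price of several scenarios under bounded coefficient ratios remains open.

# Appendix A. Proofs of Results in Chapter 4

Throughout both appendices, $Y^*$ maximizes $\Phi$ and $X^*=X^*(D)$ is a measurable optimal schedule for $(Y^*,D)$. Discarding unusable capacity, we assume $Y_s^{*t}\le\sum_{k\in\mathcal K_s}a_k^t$. The forecasts that we construct put demand only in class 1.

**Proof of Theorem 4.1.** Put
$$\bar y_s=\frac1T\sum_tY_s^{*t},\qquad \bar x_{k,c}=\frac1T\sum_tX_{k,c}^{*t},\qquad \bar x_k=\sum_c\bar x_{k,c}.$$
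Then $\bar x_k\le a_k$, $\sum_{k\in\mathcal K_s}\bar x_k\le\bar y_s$, and $\Phi^*\le T\,\mathbb E\sum\nu_{s,c}^1\bar x_{k,c}$.

In each specialty with $\bar y_s>0$, number the surgeons of positive cap in increasing order of cap. Choose $q$ and $\alpha_1,\dots,\alpha_q$ summing to $\bar y_s$, with $\alpha_i=a_i$ for $i<q$ and $0<\alpha_q\le a_q$. Forecast $\alpha_iT/4$ for surgeon $i\le q$, and zero for all others.

Let $Y$ maximize (3.1), with optimal schedule $X$. We claim that $X$ completes the forecast by period $h=\lceil T/2\rceil$. Suppose surgeon $i$ has work remaining. Then each period up to $h$ is full or has $X_i^t=a_i$, since otherwise work could be added or advanced. At most $T/4$ periods are full, because the total forecast is at most $T/4$. Fewer than $T/4$ of the first $h$ periods have $X_i^t=a_i$. Hence $h<T/2$, a contradiction.

Fix $D$ and a specialty. Choose $f_{ki}\ge0$, for $i\le q$, such that
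$$\sum_if_{ki}=\bar x_k,\qquad \sum_kf_{ki}\le\alpha_i,\qquad f_{kq}=0\ \text{ for }k<q.$$
To do so, set $f_{kk}=\bar x_k$ for $k<q$ and distribute the other surgeons' amounts over what remains.

In period $t$, give surgeon $k$ the workload $\frac12\sum_if_{ki}X_i^t/\alpha_i$, in the class proportions of $\bar x_{k,\cdot}$. This is at most $\frac12(\bar x_k+a_q\mathbf 1\{k\ge q\})\le a_k$, and the specialty's total is at most $Y_s^t$. Over the horizon it serves $T\bar x_{k,c}/8\le D_{k,c}$ of each class. All service occurs by period $h$, and $\nu_{s,c}^t\ge\nu_{s,c}^1/2$ for $t\le h$. Thus $\Phi(Y)\ge\Phi^*/16$. ∎

Write $|y|=\sum_{s,t}y_s^t$. The counting step in the next lemma adapts the classical argument that a maximal matching has at least half the maximum size.

**Lemma A.1 (Halving).** *Suppose each specialty has one surgeon, with caps $a_s^t$. Let $y\in\mathcal Y$ satisfy $y\le a$ and $|y|\le N$ for an integer $N$. Then there is $y'$ with $0\le y'\le y$ and $|y-y'|\le\lfloor N/2\rfloor$ such that some point forecast guarantees $\Phi(y')$.*

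*Proof.* For $\theta\in[0,1]^T$, let $d_s(\theta)=\sum_t\theta_ty_s^t$. The forecast problem has Lagrangian
$$\mathcal L=\sum_{s,t}\nu_s^tX_s^t+\sum_su_s\Big(d_s(\theta)-\sum_tX_s^t\Big)+\sum_t\lambda_t\Big(1-\sum_sX_s^t\Big).$$
Fix $\bar\nu>\max_{s,t}\nu_s^t$ and consider a game with three players:

- the first chooses $0\le X\le a$ to maximize $\mathcal L$;
- the second chooses all $u_s,\lambda_t\in[0,\bar\nu]$ to minimize $\mathcal L$;
- the third chooses $\theta$ to maximize $\sum_t\theta_t(1-\sum_sX_s^t-\lambda_t)$.

The strategy sets are compact and convex. Each payoff is continuous and is affine in the player's own variables. Kakutani's fixed-point theorem therefore gives an equilibrium.

If $X$ violated a demand or capacity constraint, its multiplier would equal $\bar\nu$. All variables in that constraint would then be zero, a contradiction. So $X$ is feasible, and slack constraints have zero multipliers. Hence $X$ and $(u,\lambda)$ are primal and dual optimal for the forecast $d(\theta)$. Moreover, $\theta_t=1$ if $X$ does not fill period $t$, and $\theta_t=0$ if $\lambda_t>0$.

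Set $y_s'^{\,t}=\theta_ty_s^t$, and let $f$ be the number of periods that $X$ fills. The remainder $y-y'$ is supported on those periods, so $|y-y'|\le f$. Also $|y'|\ge|X|\ge f$. Therefore
$$|y-y'|\le\min\{f,N-f\}\le\lfloor N/2\rfloor.$$

Let $\tilde X$ be any optimal schedule for this forecast. We claim that
$$\sum_{t'\le t}\tilde X_s^{t'}\ \ge\ \sum_{t'\le t}y_s'^{\,t'}\qquad\text{for all }s,t.\tag{A.1}$$
Fix $s$. If $\tilde X_s\ge y_s'$ in every period, the claim is immediate. Otherwise let $t$ be the first period with $\tilde X_s^t<y_s'^{\,t}$. Then $\theta_t>0$, so $\lambda_t=0$. Since $\tilde X_s^t<a_s^t$, complementary slackness gives $u_s\ge\nu_s^t>0$. Thus all of $d_s(\theta)$ is served. None is served after $t$, where $\nu_s^{t'}<u_s$. This proves (A.1) from $t$ onward, and before $t$ it holds term by term.

By (A.1), the capacity in $y'$ can be transported into $\tilde X$ without moving any of it later. Carry along the work of any schedule feasible for $y'$. Its value does not decrease, and the caps hold because $\tilde X\le a$ and each specialty has one surgeon. So $\Phi(\tilde X)\ge\Phi(y')$. Every maximizer of (3.1) dominates some such $\tilde X$. ∎

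Several lower bounds use the following one-class coefficients, where $0<\varepsilon\le1$ and $M>2JT/\varepsilon$:
$$r_s=M^s,\qquad\beta_s=\varepsilon M^s/T.\tag{A.2}$$
They satisfy $M^s\le\nu_s^t\le(1+\varepsilon)M^s$.

Given an induced allocation and a pair $(s,t)$ with $Y_s^t>0$, its *leading scenario* is one of largest weight among those with $L_s^t(X^j)>0$.

**Lemma A.2 (Displacement).** *Assume (A.2), and suppose that each cap is either zero or the full capacity of its period. Let $Y$ be induced, and let $j$ be the leading scenario of $(s',t)$. Then in scenario $j$, no surgeon of a specialty $s>s'$ who is available in period $t$ works after period $t$.*

*Proof.* Suppose one does. Transfer a small amount $\delta$ of period-$t$ capacity from $s'$ to $s$. In scenario $j$, advance $\delta$ of that surgeon's work to period $t$. This gains at least $\delta p_j\beta_s$.

Restore feasibility by dropping at most $\delta$ of the period-$t$ work of $s'$ in each scenario that has any. These scenarios have weight at most $p_j$, so the loss is at most $2\delta Jp_jM^{s'}$. Since $\beta_s>2JM^{s'}$, this contradicts optimality. ∎

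**Proof of Theorem 4.2.** (i) Apply Lemma A.1 to $Y^*$ with $N=T$, and then repeatedly to the remainder. Nothing remains after $q=\lfloor\log_2T\rfloor+1=\lceil\log_2(T+1)\rceil$ steps. Thus $Y^*=y^{(1)}+\dots+y^{(q)}$, and each $\Phi(y^{(i)})$ is guaranteed by a point forecast. Splitting schedules proportionally among the summands gives $\Phi^*\le\sum_i\Phi(y^{(i)})$. The best summand has value at least $\Phi^*/q$.

(ii) Take specialties $s\in[T]$, caps $a_s^t=\mathbf 1\{t\le s\}$, and coefficients (A.2) with $J=1$. Put $v_s=\log_2(1+1/s)$. Let $D_s$ equal 1 with probability $v_sM^{-s}$ and 0 otherwise. Giving period $s$ to specialty $s$ shows that $\Phi^*\ge\sum_{s\le T}v_s=\log_2(T+1)$. For every $Y$,
$$\Phi(Y)\le(1+\varepsilon)\sum_sv_s\min\Big\{1,\sum_tY_s^t\Big\}.$$

Let $Y\ne0$ be induced, and let $i$ be the smallest specialty that receives capacity. It works only in periods $t\le i$, in which every larger specialty is available. By Lemma A.2, no specialty works after period $i$. Hence at most $i$ units are allocated, all to specialties $s\ge i$. Since $v_s$ is decreasing,
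$$\Phi(Y)\le(1+\varepsilon)(v_i+\dots+v_{2i-1})=1+\varepsilon.$$
Let $\varepsilon\to0$. ∎

# Appendix B. Proofs of Results in Chapter 5

For $Z\in\mathcal Y$, write $\mathcal Y_Z=\{Y\in\mathcal Y:Y\ge Z\}$. Fix an interval $I$ of at most $n$ periods. A *target* is an allocation $U\in\mathcal Y$ supported on $I$.

- $U$ is *enforceable* if, for every $Z\in\mathcal Y$ supported before $I$, there are a demand vector $d$ and an allocation $Z'\ge Z+U$, vanishing after $I$, such that $\arg\max_{Y\in\mathcal Y_Z}G(Y,d)=\mathcal Y_{Z'}$.
- $U$ *earns* $v$ if some schedule feasible for $(U,D)$ has expected value at least $v$ and serves no more of any pair $(k,c)$ than $X^*(D)$ serves during $I$.

**Lemma B.1 (Concatenation).** *Partition $[T]$ into $J$ intervals. If the $j$th has an enforceable target earning $v_j$, then some $J$-scenario forecast guarantees $\sum_jv_j$.*

*Proof.* Starting from $Z^0=0$, apply enforceability in time order to obtain $d^j$ and $Z^j$. The lexicographic maximizers of $(G(\cdot,d^1),\dots,G(\cdot,d^J))$ form the set $\mathcal Y_{Z^J}$.

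Problem (3.1) is a linear program over a polytope in $(Y,X^1,\dots,X^J)$. This polytope has finitely many vertices. For $p_j$ proportional to $\delta^j$ and small $\delta>0$, its optimal face is therefore the lexicographically optimal one. Every maximizer then dominates the sum of the targets. Their schedules use disjoint periods and together serve no more than $X^*$, so they can be added. ∎

The next lemma builds a forecast from dual prices. A *team* $g$ is a set of surgeons from one specialty $s(g)$, with cap $a_g^t=\sum_{k\in g}a_k^t$.

**Lemma B.2 (Bids).** *Give disjoint teams the bids $b_g^t=\beta_{s(g)}(\tau_g-t)$, where $\tau_g<1+\max I$ is not an integer. Suppose that each team ties with other teams in at most one period. For $t\in I$, let $x^t$ maximize $\sum_gb_g^tx_g$ subject to $0\le x_g\le a_g^t$ and $\sum_gx_g\le1$. Then every target with $U_s^t\le\sum_{g:s(g)=s}x_g^t$ on $I$ is enforceable.*

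*Proof.* Fix $Z$ supported before $I$. For each period, let
$$Q_t=\Big\{x:\ 0\le x_g\le a_g^t,\ \ \sum_s\max\Big(Z_s^t,\sum_{g:s(g)=s}x_g\Big)\le1\Big\}.$$
This is the set of feasible source outflows in a network. Team $g$ sends at most $a_g^t$ to its specialty. Specialty $s$ reaches the sink through a private arc of capacity $Z_s^t$ or a shared arc of capacity $1-\sum_{s'}Z_{s'}^t$.

Such a set is a polymatroid (Megiddo, 1974). By the greedy theorem (Edmonds, 1970), every maximizer of $b^t\cdot x$ on $Q_t$ vanishes on negative bids and maximizes $\sum_{g:b_g^t\ge\lambda}x_g$ for each $\lambda>0$. Consequently, all maximizers agree on every team that is not tied in period $t$.

For $t\notin I$, choose any maximizer $x^t$ on $Q_t$. It is zero after $I$, where all bids are negative. Divide each $x_g^t$ among the team's surgeons within their caps to obtain a schedule $X$. Set $d_k=\sum_tX_k^t$ and $Z'=\max\{Z,L(X)\}$.

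The number $u_g=\nu_{s(g)}^t-b_g^t$ is positive and independent of $t$. Let $\tilde X$ be feasible for $(Y,d)$ with $Y\in\mathcal Y_Z$, and let $\tilde x$ denote its team totals. Its value is
$$\sum_tb^t\cdot\tilde x^t+\sum_gu_g\sum_t\tilde x_g^t\ \le\ \sum_tb^t\cdot x^t+\sum_gu_g\sum_tx_g^t.$$
The schedule $X$ attains the right side whenever $Y\ge Z'$.

Conversely, equality forces each $\tilde x^t$ to be a maximizer on $Q_t$ and each team's total over the horizon to equal its total under $x$. Thus $\tilde x_g^t=x_g^t$ in all untied periods, and the total determines the one possible tied period. Hence $Y\ge Z'$. ∎

Define
$$z_k^t=\mathbb E\sum_c\nu_{s,c}^tX_{k,c}^{*t}\quad(k\in\mathcal K_s),\qquad \ell_k^t=\#\{t'\in I:\ t'\le t,\ a_k^{t'}>0\}.$$
Then $\Phi^*=\sum_{k,t}z_k^t$.

**Lemma B.3 (Selected periods).** *Let Assumption 5.1 hold and let $R\subseteq I$. Let $t_R(k)$ be the first period of $R$ in which surgeon $k$ is available, omitting surgeons who have none. Some enforceable target earns $\sum_kz_k^{t_R(k)}$.*

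*Proof.* For each $s$ and each $t\in R$, form the team $(s,t)=\{k\in\mathcal K_s:t_R(k)=t\}$. Let its bid in period $t'$ be $h_t+\beta_s(t-t')$, where $0<h_t<\min_{s'}\beta_{s'}$. This bid changes sign strictly between $t$ and $t+1$.

Teams with the same $t$ tie only in period $t$. Choosing $(h_t)$ outside finitely many hyperplanes excludes all other ties.

In period $t\in R$, teams of earlier periods bid negatively and teams of later periods have cap zero. The teams $(s,t)$ all bid $h_t>0$. By Lemma B.2, the target with $U_s^t=\min\{Y_s^{*t},a_{(s,t)}^t\}$ for $t\in R$, and zero elsewhere, is enforceable. It accommodates the work that $X^*$ assigns to each surgeon $k$ in period $t_R(k)$. ∎

**Lemma B.4 (Sorted windows).** *Under Assumptions 5.1 and 5.2, some enforceable target earns*
$$\frac1{4\kappa n}\sum_k\sum_{t\in I}\ell_k^tz_k^t.$$

*Proof.* Let $V_s=\sum_{t\in I}Y_s^{*t}$, so that $\sum_sV_s\le n$. List the specialties with $V_s>0$ by decreasing $\beta_s$. Group them by the next-fit rule: start a new group whenever adding the next specialty would leave the current total above 1. Each group $H$ is a singleton or has total $V_H\le1$. Any two consecutive groups have combined total above 1, so there are at most $2n$ groups.

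Lay the groups out in order, giving $H$ the next $w_H=\lceil V_H\rceil$ integer positions starting from 1. At most $3n$ positions are used. Choose $\sigma$ uniformly from $\{1-3n,\dots,n\}$ and send position $i$ to period $\min I-1+i+\sigma$. Let $W_H$ be the part of $I$ that $H$ occupies. For each $t\in I$,
$$\Pr(t\in W_H)=\frac{w_H}{4n}.\tag{B.1}$$
Define $U_s^t=\min\{V_s/w_H,\sum_{k\in\mathcal K_s}a_k^t\}$ for $s\in H$ and $t\in W_H$, and zero otherwise.

*Enforceability.* Discard groups with empty windows, and put $e_H=\max W_H$. Each remaining specialty $s\in H$ forms one team, with bid $h_H+\beta_s(e_H-t)$. Let $f_H(t)$ be the largest bid in $H$, viewed as a function of real $t$.

Choose the heights $h_H$ backward. For the last group, take $0<h_H<\min_s\beta_s$. If $H'$ immediately follows $H$, then $f_H-f_{H'}$ is strictly decreasing, because every penalty in $H$ exceeds every penalty in $H'$. There is therefore an open interval of values of $h_H$ for which this difference changes sign strictly between $e_H$ and $e_H+1$. Choose one that creates no zero bid and no tie with a later group at any integer time. Only countably many values are excluded.

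Chaining these comparisons shows that, on $W_H$, the function $f_H$ is positive and strictly exceeds all bids from other groups. All bids are negative one period after the last window. Members of a group tie only at $e_H$, and a group with several members has $W_H=\{e_H\}$. So the members of $H$ are exactly the highest bidders throughout $W_H$. Since $\sum_{s\in H}U_s^t\le1$, some maximizer in Lemma B.2 dominates $U$, and $U$ is enforceable.

*Value.* For $s\in H$, $k\in\mathcal K_s$ and $t'\in W_H$, put
$$\tilde X_{k,c}^{t'}=\frac{\mathbf 1\{a_k^{t'}>0\}}{\kappa w_H}\sum_{t\in I,\ t\ge t'}X_{k,c}^{*t}.$$
The specialty's load is at most $V_s/(\kappa w_H)\le1/\kappa$. The schedule therefore respects the caps and fits within $U$. Since $|W_H|\le w_H$, it serves no more of any pair $(k,c)$ than $X^*$ serves during $I$.

Work is never moved later. By (B.1), the value averaged over $D$ and $\sigma$ is at least the stated amount. Some value of $\sigma$ attains it. ∎

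**Proof of Theorem 5.1.** Partition $[T]$ into $J$ intervals of length at most $n=\lceil T/J\rceil$, and fix one of them, $I$. Include each of its periods in $R$ independently with probability $\eta=1/(2\sqrt{\kappa n})$. If $t\in I$ and $z_k^t>0$, then $k$ is available in period $t$, and
$$\Pr\big(t_R(k)=t\big)=\eta(1-\eta)^{\ell_k^t-1}\ge\eta-\eta^2\ell_k^t.$$
By Lemma B.3, some enforceable target earns $\sum_k\sum_{t\in I}(\eta-\eta^2\ell_k^t)z_k^t$. By Lemma B.4, another earns $\sum_k\sum_{t\in I}\eta^2\ell_k^tz_k^t$. The better one earns $\frac\eta2\sum_k\sum_{t\in I}z_k^t$. Lemma B.1 now gives a forecast that guarantees $\eta\Phi^*/2$. ∎

For the lower bound, a *calendar system* consists of sets $A_{s,i}\subseteq[T]$, for $s\in[T]$ and $i\in[m]$. For each $s$, period $s$ belongs to all $m$ sets and every other period belongs to exactly one. A *chain* is a sequence $(s_1,i_1),\dots,(s_q,i_q)$ with distinct $s_u$ such that $s_u\notin A_{s_v,i_v}$ whenever $u<v$.

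The next lemma uses the standard first-moment bound for acyclic sets in random digraphs; see Spencer and Subramanian (2008).

**Lemma B.5 (Short chains).** *For $T\ge3$ and $1\le m\le T$, some calendar system has no chain longer than $5m\ln T$.*

*Proof.* Independently for each ordered pair $(s,t)$ with $t\ne s$, put $t$ in a uniformly chosen $A_{s,i}$. Let $q=\lceil4m\ln T\rceil+1$. The expected number of chains of length $q$ is at most
$$(Tm)^q(1-1/m)^{q(q-1)/2}<T^{2q}e^{-2q\ln T}=1.$$
Some system therefore has none. Its chains have length at most $q-1\le5m\ln T$. ∎

**Proof of Theorem 5.2 and Remark 5.1.** Put $x=\sqrt{T/(J\ln T)}$. Every price is at least 1, so we may assume $x>10$. Let $m=\lceil x/2\rceil\le0.6x$, and take the system from Lemma B.5.

Specialty $s$ has $m$ surgeons, and its $i$th surgeon has cap $\mathbf 1\{t\in A_{s,i}\}$. With probability $\pi_s$, one uniformly chosen surgeon of the specialty has one unit of demand and the others have none. Otherwise the specialty has no demand. We use two sets of coefficients:

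- For $J=1$, take those in the statement and $\pi_s=1$.
- For $J\ge2$, take (A.2) with $\varepsilon=1$, and $\pi_s=M^{-s}$.

In both cases $1\le\pi_s\nu_s^t\le2$. Giving period $s$ to specialty $s$ shows that $\Phi^*\ge T$. In any other period, the surgeon who has the demand is available with probability $1/m$. Hence every $Y\in\mathcal Y$ satisfies
$$\Phi(Y)\le2\Big(\sum_sY_s^s+\frac Tm\Big).\tag{B.2}$$
Let $Y$ be induced, and put $\Omega=\{s:Y_s^s>0\}$. We show that $|\Omega|\le5Jm\ln T$.

*The case $J=1$.* For each $s\in\Omega$, choose a surgeon $i_s$ of that specialty who works in period $s$. Draw an arc $s\to s'$ between distinct members of $\Omega$ if $s'\in A_{s,i_s}$.

Suppose there is a directed cycle, with successor map $\rho$. For every $s$ on the cycle, move a small amount $\delta$ of surgeon $i_s$'s work, with its capacity, from period $s$ to period $\rho(s)$. Surgeon totals and period totals are unchanged. The caps hold because each positive cap equals the capacity of its period. The forecast objective changes by
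$$\delta\sum_{s\text{ on the cycle}}\beta_s\big(s-\rho(s)\big).$$
This is positive by the strict rearrangement inequality, since $\beta_s$ is strictly increasing in $s$. That contradicts optimality, so the digraph is acyclic. List $\Omega$ so that every arc points forward. The pairs $(s,i_s)$ then form a chain, which proves the bound.

*The case $J\ge2$.* Partition $\Omega$ by the leading scenario of $(s,s)$. Let $i_s$ be a surgeon of specialty $s$ who works in period $s$ in that scenario. If $s'<s$ lie in the same part, Lemma A.2 with $t=s'$ gives $s'\notin A_{s,i_s}$. Each of the at most $J$ parts, listed in increasing order, is therefore a chain.

In both cases, (B.2) gives
$$\frac{\Phi(Y)}{\Phi^*}\le\frac{10m}{x^2}+\frac2m\le\frac{10}x.$$
Distributing unused capacity in period-independent proportions raises $\sum_sY_s^s$ by at most 1. This adds at most $2/T\le1/x$ to the bound, which proves the remark. ∎

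**Proof of Proposition 5.1.** Lemmas B.1–B.3 remain valid, with the same proofs, when capacity 1 is replaced by $B^t$. Partition $[T]$ into $J$ intervals of length at most $\lceil T/J\rceil$. In each, apply Lemma B.3 with $R=\{t\}$, where $t$ maximizes $\sum_kz_k^t$ on that interval. Lemma B.1 then gives a forecast that guarantees $\Phi^*/\lceil T/J\rceil$.

For the lower bound, let $N\ge2$ and $B^t=N^t$. Give each specialty $s\in[T]$ one surgeon with caps $B^t\mathbf 1\{t\le s\}$, and use the coefficients (A.2). Let $D_s$ equal $N^s$ with probability $(MN)^{-s}$ and 0 otherwise. Giving period $s$ to specialty $s$ shows that $\Phi^*\ge T$.

For an induced $Y$, Lemma A.2 shows that the pairs $(s,s)$ with $Y_s^s>0$ have distinct leading scenarios. There are thus at most $J$ such specialties, and each contributes at most $1+\varepsilon$. Any other specialty $s$ receives at most $\sum_{t<s}N^t\le N^s/(N-1)$ units. Hence
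$$\Phi_J\le(1+\varepsilon)\Big(J+\frac T{N-1}\Big).$$
Let $N\to\infty$ and $\varepsilon\to0$. ∎

# References

[S] The source thesis, on decision-focused learning for contextual, multi-period operating-room capacity allocation, with a case study of an Ontario public hospital.

Bertsimas, D., and Mundru, N. (2023). Optimization-based scenario reduction for data-driven two-stage stochastic optimization. *Operations Research* 71.

Birge, J. R. (1982). The value of the stochastic solution in stochastic linear programs with fixed recourse. *Mathematical Programming* 24.

Cameron, C., Hartford, J., Lundy, T., and Leyton-Brown, K. (2022). The perils of learning before optimizing. *AAAI*.

Cardoen, B., Demeulemeester, E., and Beliën, J. (2010). Operating room planning and scheduling: A literature review. *European Journal of Operational Research* 201.

Donti, P., Amos, B., and Kolter, J. Z. (2017). Task-based end-to-end model learning in stochastic optimization. *NeurIPS*.

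Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Elmachtoub, A. N., and Grigas, P. (2022). Smart "predict, then optimize." *Management Science* 68.

Eppen, G. D. (1979). Effects of centralization on expected costs in a multi-location newsboy problem. *Management Science* 25.

Er, C., and Liu, M. (2025). Decision-focused bias correction for fluid approximation. arXiv:2512.15726.

Homem-de-Mello, T., Valencia, J., Lagos, F., and Lagos, G. (2024). Forecasting outside the box: Application-driven optimal pointwise forecasts for stochastic optimization. arXiv:2411.03520.

Islip, D., Kwon, R. H., Bae, S., and Kim, W. C. (2025). Contextual scenario generation for two-stage stochastic programming. arXiv:2502.05349.

Kleinberg, J., and Kleinberg, R. (2018). Delegated search approximates efficient search. arXiv:1806.06933.

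Megiddo, N. (1974). Optimal flows in networks with multiple sources and sinks. *Mathematical Programming* 7.

Schutte, N., Veviurko, G., Postek, K., and Yorke-Smith, N. (2025). Sufficient decision proxies for decision-focused learning. arXiv:2505.03953.

Spencer, J., and Subramanian, C. R. (2008). On the size of induced acyclic subgraphs in random digraphs. *Discrete Mathematics and Theoretical Computer Science* 10.

Wallace, S. W. (2000). Decision making under uncertainty: Is sensitivity analysis of any use? *Operations Research* 48.
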